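\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\GJS}{\mathrm{GJS}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\rmH}{\mathrm{H}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Order-Optimal Sample Cost of $r$-Phase Multiple Classification over Finite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In $M$-ary classification over a finite alphabet, an optimal sequential test with error probability $\beta$ takes about $L/G$ samples, where $L=\log(1/\beta)$ and $G$ is the generalized Jensen-Shannon divergence between the true class and its nearest competitor. Zhou, Diao and Bai proposed to approach this performance with a two-phase test whose parameters are tuned to the generating distributions. We determine what a single test with at most $r$ phases can achieve when $G$ is only known to lie in $[\Delta/K,\Delta]$. The phase lengths may be random and data dependent, and training samples arrive at a fixed ratio $\alpha$ to testing samples. For all $r\ge2$, $K\ge1$, $\beta\le1/100$ and $\Delta\le\alpha/(32(1+\alpha))$, the smallest worst-case ratio of the expected sample size to $L/G$ equals
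\[
1+\frac{\log\log(eK)}{L}+\frac{(K/L^{r-2})^{1/r}}{\min\{r,\,1+(\log K)/r\}}
\]
up to factors that depend only on $\alpha$, $M$ and the alphabet size. Thus the best two-phase test loses a factor of order $\sqrt K$, however small $\beta$ is. For fixed $r\ge3$ and $\beta\to0$, we further show that a ratio of at most $1+o(1)$ is achievable if and only if $K=o(L^{r-2})$.
\end{abstract}

\begin{IEEEkeywords}
Classification, two-phase test, multistage test, sequential test, converse
\end{IEEEkeywords}

\section{Introduction}

When two known distributions are to be distinguished, the sequential probability ratio test minimizes the expected number of samples for given error probabilities~\cite{wald}. It must, however, inspect the data after every sample. If each inspection causes a delay, one prefers to collect the data in a few phases. Lalitha and Javidi~\cite{lalitha} showed that two phases already approach the sequential error exponents.

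In statistical classification~\cite{gutman}, the distributions are unknown and each hypothesis is represented by a training sequence. Sequential tests for this problem were studied in~\cite{haghifam,hsu}. Suppose that the error probability must be at most $\beta$ whatever the distributions are. As $\beta\to0$, the optimal expected sample size is then asymptotic to $\log(1/\beta)/G$, where the \emph{separation} $G$ is a generalized Jensen-Shannon divergence. This was shown by Hsu, Li and Wang~\cite{hsu} for two classes and by Zhou, Diao and Bai~\cite{zhou} for $M$ classes.

The authors of~\cite{zhou} also proposed a two-phase test and measured it against this benchmark. In that comparison, the thresholds and the length of the second phase are chosen as functions of the generating distributions. A sequential test needs no such tuning, because it stops early on easy instances and late on hard ones. This raises the following question. If one test has to serve all instances whose separations lie in a $K$-fold range, how close to the sequential benchmark can it come with two phases, and how much does each further phase help? We answer the question up to constant factors for every number of phases.

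\subsection{Main Contributions}
We consider a finite alphabet, training samples that arrive at a fixed ratio to testing samples, error probability $\beta\le1/100$, and separations below an explicit constant. Let $L=\log(1/\beta)$. Theorem~\ref{thm:order} gives matching upper and lower bounds on the worst-case ratio of the expected sample size of an $r$-phase test to $L/G$. The constants do not depend on $r$, $K$ or $\beta$, and the converse allows randomized and data-dependent phase lengths. Theorem~\ref{thm:first} identifies when the ratio can be brought down to one. Three consequences follow.
\begin{itemize}
\item The best two-phase test has a ratio of order $\sqrt K$. Hence no choice of scoring function, thresholds or phase lengths makes the test of~\cite{zhou} efficient over a wide range of separations.
\item For fixed $r\ge3$ and $\beta\to0$, the ratio can be made at most $1+o(1)$ exactly when $K=o(L^{r-2})$. Each phase after the second widens the admissible range by a factor $L$.
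\item Let $\bar L=L+\log\log(eK)$. To come within a constant factor of the ratio of the best sequential test, $2+\lceil\log K/\log\bar L\rceil$ phases suffice, and $(1-o(1))\log K/\log\bar L$ phases are necessary as $\bar L\to\infty$.
\end{itemize}

\subsection{Other Related Works}
Li and Wang~\cite{li} pointed out that the tests of~\cite{haghifam} and of the binary precursor of~\cite{zhou} lack universal guarantees. They obtained optimal error exponents for binary classification, using two-phase tests, when the expected stopping time is bounded by the same number for all distributions. Under that constraint the sample size need not adapt to the instance, so our question does not arise.

Choosing the length of a phase from earlier data goes back at least to Stein~\cite{stein}. Lorden~\cite{lorden} proved that three stages are asymptotically efficient for fixed separated hypotheses in an exponential family; see also~\cite{xing}. This corresponds to bounded $K$ in Theorem~\ref{thm:first}.

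The closest results that we know for growing $K$ concern batched pure exploration in bandits, where $K$ corresponds to the inverse squared gap. For constant $\beta$, Tao, Zhang and Zhou~\cite{tao} showed that near-optimal sample complexity requires $\Omega(\log K/\log\log K)$ rounds. Jin \emph{et al.}~\cite{jin} gave an algorithm that uses $3+o(1)$ batches in expectation as $\beta\to0$ on a fixed instance, and $O(\log K)$ batches in general. Tuynman and Degenne~\cite{tuynman} considered the same ratio $\rho$ as we do. For two arms and small $\beta$, their lower bound on the expected number of batches has order $\log K/(\log\log K+\log(\rho L))$, and their algorithm uses $\log_2K+O(1)$ batches. These works allow adaptive allocation among arms, whereas we fix the sampling ratio and cap the number of phases, so the results are not nested. Their upper and lower bounds differ by an unbounded factor. For classification, we close the corresponding gap and obtain the whole tradeoff.

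We use several known ideas. The term $\log\log K$ is the phenomenon discovered by Farrell~\cite{farrell}; see~\cite{chen} for a version over a finite range. Pigeonhole arguments on geometric grids are used for batched bandits in~\cite{perchet,gao}. A geometric schedule with a random offset is standard in online bidding~\cite{chrobak}. Stopping when the second smallest score is large is the rule of~\cite{unnikrishnan,zhou}.

\subsection*{Notation}
Logarithms are natural, $[M]=\{1,\ldots,M\}$, and $D(\cdot\|\cdot)$ is the KL divergence. We fix $M\ge2$, a finite alphabet $\calX$ with $|\calX|\ge2$, and $\alpha>0$. We write $f\asymp g$ if $f/g$ lies between two positive constants that depend only on $(\alpha,M,|\calX|)$. The generalized Jensen-Shannon divergence is
\begin{align}
\GJS(P,Q,\alpha):=\min_{R}\big\{\alpha D(P\|R)+D(Q\|R)\big\},\label{gjs}
\end{align}
where the minimum is attained at $R=(\alpha P+Q)/(1+\alpha)$.

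\section{Problem Formulation, Sequential Test and Two-Phase Test}

\subsection{Problem Formulation}
An \emph{instance} consists of distinct distributions $\bP=(P_1,\ldots,P_M)$ on $\calX$ and a true hypothesis $\rmH_j$, $j\in[M]$. The $i$-th training sequence $X_i$ is i.i.d.\ from $P_i$, the testing sequence $Y$ is i.i.d.\ from $P_j$, and all sequences are independent. Let $\calF_n$ be generated by $Y^n$, by $X_1^{\lceil\alpha n\rceil},\ldots,X_M^{\lceil\alpha n\rceil}$ and by an independent random seed. For real $n\ge0$, set $\calF_n:=\calF_{\lfloor n\rfloor}$.

A \emph{sequential test} $\Phi$ consists of a stopping time $\tau$ and an $\calF_\tau$-measurable decision in $\{\rmH_1,\ldots,\rmH_M\}$. It is an \emph{$r$-phase test} if there are finite integer-valued random times
\[
0=n_0\le n_1\le\cdots\le n_r=\tau
\]
such that each $n_s$ is $\calF_{n_{s-1}}$-measurable. In words, the length of a phase is fixed when the phase begins. A test stops early by leaving its remaining phases empty.

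The separation of an instance and its benchmark sample size are
\[
G:=\min_{i\ne j}\GJS(P_i,P_j,\alpha),\qquad T:=\frac LG,\qquad\text{where }L:=\log\frac1\beta.
\]
Throughout the paper we assume that
\begin{align}
0<\beta\le\frac1{100},\qquad K\ge1,\qquad 0<\Delta\le\frac{\alpha}{32(1+\alpha)}.\label{standing}
\end{align}
A test is \emph{reliable} if its error probability is at most $\beta$ on every instance with $G\ge\Delta/K$. Its \emph{ratio} is
\[
\rho(\Phi):=\sup\Big\{\frac{\bbE[\tau]}{T}:\ \text{instances with }\frac\Delta K\le G\le\Delta\Big\}.
\]
Let $\rho_r$ be the infimum of $\rho(\Phi)$ over reliable $r$-phase tests, and let $\rho_\infty$ be the infimum over all reliable sequential tests. A test may depend on $(\beta,K,\Delta)$ but not on the instance.

\subsection{Sequential Test and Two-Phase Test}
The error probability universality constraint of~\cite{hsu,zhou} requires error probability at most $\beta$ on every instance. By~\cite[Theorem 2]{zhou}, $T$ is the first-order optimal expected sample size under this constraint. This explains our normalization, but our proofs do not use it.

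The two-phase test of~\cite{zhou} uses $\lceil\alpha n\rceil$ training samples per class and stops at time $n$ or $kn$. It is a two-phase test in our sense, so our converse applies to it. It is stated in~\cite{zhou} that this test meets the universality constraint, on the ground that its error probabilities vanish. That convergence is not uniform over instances. In fact, no test with a bounded number of phases meets the constraint (see the comment after Lemma~\ref{lem:long}, and~\cite{blum} for classical results of this kind). This is why our definition of reliability has a lower limit $\Delta/K$ on the separation.

\section{Main Results}
For $r\ge2$, define
\[
\Lambda:=\Big(\frac{K}{L^{r-2}}\Big)^{1/r},\qquad h:=\min\Big\{r,\ 1+\frac{\log K}{r}\Big\}.
\]

\subsection{Our $r$-Phase Test}\label{sec:test}
A phase of \emph{nominal length} $m>0$ lasts $\lceil m+1/\alpha\rceil$ time steps. It therefore contains at least $m$ new testing samples and at least $\alpha m$ new samples of each training sequence. Let $\hat Q$ and $\hat P_1,\ldots,\hat P_M$ be the empirical distributions of these new samples. The \emph{score} of class $i$ in the phase is $m\,\GJS(\hat P_i,\hat Q,\alpha)$. We denote by $m_s$ the nominal length of phase $s$ and by $v_s$ its second smallest score.

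Fix $\varepsilon\in(0,1/10]$ and put
\begin{align*}
\nu&:=(M+1)(|\calX|-1),&\kappa&:=2+\log(1+\max\{\alpha,1/\alpha\}),\\
t&:=(1+\varepsilon)\big(L+\log r+\nu\log(1+1/\varepsilon)\big),&\lambda&:=e\,(Kt^2)^{1/r}.
\end{align*}
Two further constants $w,B\ge1$, which depend only on $(\varepsilon,\alpha,M,|\calX|)$, are chosen in Section~\ref{sec:ach}. The test draws $U$ uniformly from $[0,h]$, sets the schedule $a_s:=\lambda^se^{-U}/\Delta$, and starts with $m_1:=a_1+(1+1/\alpha)/\varepsilon$. It then proceeds as follows.
\begin{enumerate}
\item After phase $s\le r-1$, if $v_s>t$, stop and output the class with the smallest score.
\item Otherwise, if $s\le r-2$, run phase $s+1$ with
\begin{align}
m_{s+1}:=\varphi(v_s)\,m_s+\min\Big\{a_{s+1},\frac{B\lambda m_s}{(1+v_s)^2}\Big\},\qquad
\varphi(v):=\begin{cases}2,&v<w,\\(1+3\varepsilon)t/v,&v\ge w.\end{cases}\label{update}
\end{align}
\item If the test has not stopped after phase $r-1$, run phase $r$ with $m_r:=5\kappa tK/\Delta$ and output the class with the smallest score.
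\end{enumerate}

The quantity $v_s/m_s$ estimates $G$. When $v_s\ge w$, the first term of~\eqref{update} trusts this estimate and requests just enough samples to cross the threshold $t$. The second term searches for the scale of $G$. It follows the schedule while the scores are small and fades as they grow.

\subsection{Main Results and Discussions}

\begin{theorem}\label{thm:order}
Under~\eqref{standing}, for every $r\ge2$,
\[
\rho_r\asymp1+\frac{\log\log(eK)}{L}+\frac\Lambda h,
\qquad\text{and}\qquad
\rho_\infty\asymp1+\frac{\log\log(eK)}{L}.
\]
\end{theorem}

\begin{theorem}\label{thm:first}
Consider any sequence of parameters $(\beta,K,\Delta,r)$ satisfying~\eqref{standing}, with $\beta\to0$ and $r\ge3$.
\begin{enumerate}
\item If $\Lambda/h\to0$ and $\log\log(eK)=o(L)$, then $\limsup\rho_r\le1$.
\item If $\Lambda/h$ is bounded away from zero, then $\liminf\rho_r>1$.
\end{enumerate}
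In particular, for fixed $r\ge3$, we have $\limsup\rho_r\le1$ if and only if $K=o(L^{r-2})$.
\end{theorem}

The proofs are in Section~\ref{sec:proofs}. We have not optimized the constants.

The form of $\Lambda$ comes from two sample sizes. About $1/G$ samples reveal the scale of $G$, whereas about $L/G$ samples are needed to certify a decision. Consider a test with ratio $\rho$. Its first phase has length at most about $\rho L/\Delta$. If $n$ samples show no separation, then $T$ is at least about $Ln$, so the next phase can have length $\rho Ln$. After $r-1$ phases the test has therefore taken about $\rho^{r-1}L^{r-1}/\Delta$ samples. The last phase is different. It must be long enough for the hardest instances, about $KL/\Delta$, unless those have been excluded at confidence level $\beta$. A good estimate of $G$ does not exclude them. Hence the last step gains a factor $\rho$ and no factor $L$, which gives $\rho^rL^{r-2}\approx K$.

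The divisor $h$ comes from the random offset. A phase overshoots badly only when the preceding phase has length close to $1/G$, and the offset makes this happen with probability of order $1/h$. The converse shows that no other use of randomness or data gains more.

Since reliability is required only for $G\ge\Delta/K$, we do not claim that $\rho_r\ge1$ for all $K$. However, \eqref{strong} below implies $\liminf\rho_r\ge1$ as $\beta\to0$ whenever $K\ge2(1+\alpha)^3/\alpha^2$. In that range, the first part of Theorem~\ref{thm:first} gives $\rho_r\to1$.

\section{Specializations}

\subsection{Two Phases and Prespecified Decision Times}
Setting $r=2$ in Theorem~\ref{thm:order} gives the following result.

\begin{corollary}
Under~\eqref{standing}, $\rho_2\asymp\sqrt K$.
\end{corollary}

The direct extension of the test in~\cite{zhou} would use $r$ decision times that are fixed in advance. Such a test gains none of the factors $L$ in $\Lambda$, as the next result shows. Its proof is in Section~\ref{sec:con}.

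\begin{proposition}\label{prop:grid}
Under~\eqref{standing}, if a reliable test stops only at $r$ prespecified times, then its ratio is at least $\frac{\alpha}{50(1+\alpha)^2}K^{1/r}$.
\end{proposition}

For example, let $K=L$ and $\beta\to0$. The best two-phase test has a ratio of order $\sqrt L$. With three phases, the optimal ratio is bounded but stays above one. With four phases, it tends to one. With any fixed number of prespecified decision times, it tends to infinity.

\subsection{Number of Phases Needed to Match a Sequential Test}

\begin{corollary}
Assume~\eqref{standing} and let $\bar L:=L+\log\log(eK)$. If $r=2+\lceil\log K/\log\bar L\rceil$, then $\rho_r\asymp\rho_\infty$. Conversely, along any sequence of parameters with $r\ge2$, $\bar L\to\infty$ and $\rho_r=O(\rho_\infty)$,
\[
r\ge(1-o(1))\frac{\log K}{\log\bar L}.
\]
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:order}, $\rho_\infty\asymp\bar L/L$. For the stated $r$, we have $L\Lambda=(KL^2)^{1/r}\le\bar L$, which proves the first claim. For the second, put $z=(\log K)/r$. Then $e^z/(1+z)\le L\Lambda/h=O(\bar L)$, so $z\le(1+o(1))\log\bar L$.
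\end{proof}

For fixed $\beta$ and $K\to\infty$, the required number of phases is thus $(1+o(1))\log K/\log\log\log K$. This lies strictly between the orders $\log K/\log\log K$ and $\log K$ of the bounds in~\cite{tao,jin,tuynman}.

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Achievability Proof of Theorems~\ref{thm:order} and~\ref{thm:first}}\label{sec:ach}
In this subsection, $C$ denotes a constant that depends only on $(\varepsilon,\alpha,M,|\calX|)$ and may change from line to line. We show that the test of Section~\ref{sec:test} is reliable and satisfies
\begin{align}
\rho(\Phi)\le(1+10\varepsilon)\Big(1+\frac{\log r}{L}\Big)+C\Big(\frac1L+\frac\Lambda h\Big).\label{ach}
\end{align}
This suffices for both theorems. Indeed, let $r_0:=\max\{3,\lceil\log K\rceil\}$, so that $\log r_0\le\log3+\log\log(eK)$. If $r\le r_0$, apply~\eqref{ach} directly. If $r>r_0$ or $r=\infty$, use only $r_0$ phases, for which $\Lambda\le eL^{-1/3}$. Taking $\varepsilon=1/10$ gives the upper bounds of Theorem~\ref{thm:order}. Letting $\beta\to0$ and then $\varepsilon\to0$ gives the first part of Theorem~\ref{thm:first}.

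\subsubsection{Concentration of the Scores}
We need a bound that is uniform over all distributions, including those with very small or zero probabilities.

\begin{lemma}\label{lem:lip}
For any distributions $P,Q,P',Q'$ on $\calX$,
\[
\Big(\sqrt{\GJS(P',Q',\alpha)}-\sqrt{\GJS(P,Q,\alpha)}\Big)^2\le\kappa\big(\alpha D(P'\|P)+D(Q'\|Q)\big).
\]
\end{lemma}
\begin{proof}
For $p,q>0$, let $\bar p=(\alpha p+q)/(1+\alpha)$, $\psi(p,\bar p)=p\log(p/\bar p)-p+\bar p$ and $f(p,q)=\alpha\psi(p,\bar p)+\psi(q,\bar p)$. Then $\GJS(P,Q,\alpha)=\sum_xf(P(x),Q(x))$. Since $\partial_pf=\alpha\log(p/\bar p)$ and $\partial_qf=\log(q/\bar p)$, the gradient of $f$ in the coordinates $(\sqrt{\alpha p},\sqrt q)$ satisfies
\[
\|\nabla f\|^2=4\alpha p\log^2(p/\bar p)+4q\log^2(q/\bar p).
\]
For every real $z$, we have $z^2\le(2+\max\{z,0\})(z-1+e^{-z})$. For $z\le0$ this follows from the Taylor series of $e^{-z}$, and for $z\ge0$ it is equivalent to $\tanh(z/2)\le z/2$. Take $z=\log(p/\bar p)\le\kappa-2$ and multiply by $p$ to get $p\log^2(p/\bar p)\le\kappa\psi(p,\bar p)$. The same holds for $q$, so $\|\nabla f\|^2\le4\kappa f$.

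Summing over $x$, the function $F=\sum_xf$ satisfies $\|\nabla F\|^2\le4\kappa F$ on the positive orthant. Hence $\sqrt{F+\delta}$ is $\sqrt\kappa$-Lipschitz for every $\delta>0$. By continuity, so is $\sqrt F$ on the closed orthant. The lemma follows from $\sum_x(\sqrt{P'(x)}-\sqrt{P(x)})^2\le D(P'\|P)$.
\end{proof}

We also use the following result of Agrawal~\cite[Theorem I.3]{agrawal}. If $\hat P$ is the empirical distribution of $n$ i.i.d.\ samples from $P$, then $\bbE[e^{znD(\hat P\|P)}]\le(1-z)^{-(|\calX|-1)}$ for $0\le z<1$.

Fix an instance with true hypothesis $\rmH_j$. Let $\calR_s$ be the event that phase $s$ is run. On $\calR_s$, let $\bbE_s$ denote expectation given $U$ and all earlier phases, and put $u_s:=m_sG$. If the phase contains $n'$ testing samples and $N'$ samples of each training sequence, define
\[
W_s:=n'D(\hat Q\|P_j)+N'\sum_{i\in[M]}D(\hat P_i\|P_i).
\]
By~\eqref{gjs}, the score of class $j$ is at most $W_s$. The second smallest of the numbers $m_s\GJS(P_i,P_j,\alpha)$, $i\in[M]$, equals $u_s$, and order statistics are $1$-Lipschitz in the maximum norm. Thus Lemma~\ref{lem:lip} and Agrawal's bound give
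\begin{align}
\big|\sqrt{v_s}-\sqrt{u_s}\big|\le\sqrt{\kappa W_s},\qquad\bbE_s[e^{zW_s}]\le(1-z)^{-\nu}\quad(0\le z<1).\label{conc}
\end{align}

Call phase $s$ \emph{accurate} if $|v_s-u_s|\le\varepsilon u_s$. If it is inaccurate, then $|\sqrt{v_s}-\sqrt{u_s}|\ge\frac\varepsilon3\sqrt{\max\{u_s,v_s\}}$, and so $u_s+v_s\le18\kappa W_s/\varepsilon^2$. With $c:=\varepsilon^2/(36\kappa)$ and $z=1/2$, we obtain
\begin{align}
\bbE_s\big[e^{cv_s}\one\{\text{phase $s$ is inaccurate}\}\big]\le2^\nu e^{-cu_s}.\label{inacc}
\end{align}

\subsubsection{Error Probability}
Taking $z=1/(1+\varepsilon)$ in~\eqref{conc} shows that $W_s>t$ has conditional probability at most $\beta/r$. If the test stops with a wrong decision after phase $s\le r-1$, the score of class $j$ is at least $v_s>t$, so $W_s>t$. Now suppose that $G\ge\Delta/K$, that phase $r$ is run, and that $W_r\le t$. Then $u_r\ge5\kappa t$, and~\eqref{conc} gives $v_r\ge(\sqrt5-1)^2\kappa t>t$. The score of class $j$ is at most $t$, so the decision is correct. A union bound over the $r$ phases proves reliability.

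\subsubsection{A Potential Function}
Let $t':=(1+3\varepsilon)t/(1+\varepsilon)$. Then $t<(1-\varepsilon)t'$ and $t'<2t$. For phases among the first $r-1$, the definitions give three facts.
\begin{itemize}
\item[(F1)] An accurate phase with $u_s\ge t'$ stops the test.
\item[(F2)] If phase $s$ is accurate and $v_s\ge w$, then $t'\le\varphi(v_s)u_s\le(1+5\varepsilon)t$.
\item[(F3)] If $s\le r-2$ and phase $s+1$ is run, then $u_{s+1}\ge(1+3\varepsilon)u_s$.
\end{itemize}
By (F3), on every sample path,
\begin{align}
\sum_{s\le r-1}u_se^{-cu_s}\one\{\calR_s\}\le C_1,\label{geom}
\end{align}
where $C_1$ depends only on $\varepsilon$ and $c$. We fix $w\ge1$ such that $2^{\nu+1}C_1e^{-cw}\le\varepsilon$.

Define the decreasing function
\[
V(u):=\begin{cases}1/u,&u<t',\\1/(t^2u),&u\ge t',\end{cases}
\]
and let $u_s^+:=\max\{\varphi(v_s)u_s,\ B\lambda u_s/(1+v_s)^2\}$.

\begin{lemma}\label{lem:pot}
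There is a constant $C_2\ge1$, depending only on $(\varepsilon,\alpha,M,|\calX|)$ and not on $B$, such that for $s\le r-1$,
\begin{align}
\bbE_s\big[V(u_s^+)\one\{v_s\le t\}\big]&\le\frac{C_2}{B\lambda}V(u_s),\label{p1}\\
\bbE_s\Big[\frac{u_s}{(1+v_s)^2}\one\{v_s\le t\}\Big]&\le C_2V(u_s),\label{p2}\\
\bbE_s\big[\one\{v_s\le t\}\big]&\le C_2\,t\,V(u_s).\label{p3}
\end{align}
\end{lemma}
\begin{proof}
We drop the index $s$. We always have $V(u^+)\le(1+v)^2/(B\lambda u)$. By~\eqref{inacc}, inaccurate outcomes contribute at most $Ce^{-cu}/(B\lambda u)$, $Cue^{-cu}$ and $Ce^{-cu}$ to the three left sides. These have the required form because $t\ge1$ and $(u+1/u)e^{-cu}\le CV(u)$ for all $u>0$. To check the last inequality for $u\ge t'$, use $t\le u$.

Now consider an accurate outcome with $v\le t$. By (F1), $u<t'$, so $V(u)=1/u$. Then $1\le2tV(u)$, which handles~\eqref{p3}. Also $u/(1+v)^2\le1/((1-\varepsilon)^2u)$, which handles~\eqref{p2}. For~\eqref{p1}, if $v<w$, then $V(u^+)\le(1+w)^2/(B\lambda u)$. If $v\ge w$, then $u^+\ge t'$ by (F2), and so $V(u^+)\le(1+t)^2/(t^2B\lambda u)\le4/(B\lambda u)$.
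\end{proof}

We fix $B:=2C_2$. Let $A_s:=a_sG$ and $\pi_s:=\bbE[V(u_s)\one\{\calR_s\}\mid U]$. By~\eqref{update}, $u_{s+1}\ge\min\{A_{s+1},u_s^+\}$ for $s\le r-2$. Hence~\eqref{p1} gives $\pi_{s+1}\le1/A_{s+1}+\pi_s/(2\lambda)$. Since $\pi_1\le1/A_1$ and $A_{s+1}=\lambda A_s$, induction yields
\begin{align}
\pi_s\le2/A_s,\qquad s\in[r-1].\label{pis}
\end{align}

\subsubsection{Expected Sample Size}
Let $G\le\Delta$. We bound $\bbE[\sum_su_s\one\{\calR_s\}]$ in four parts.

\emph{The first phase.} Since $\bbE[e^{-U}]\le1/h$, we have $\bbE[u_1]\le\lambda/h+C$.

\emph{The last phase.} By~\eqref{p3} and~\eqref{pis}, $\bbP\{\calR_r\mid U\}\le Ct/A_{r-1}$. Using $\lambda^r=e^rKt^2$ and $h\le r$, we get
\[
\bbE[u_r\one\{\calR_r\}]\le C\,\bbE\Big[\frac{t^2Ke^U}{\lambda^{r-1}}\Big]=C\lambda\,\bbE[e^{U-r}]\le\frac{C\lambda}{h}.
\]

\emph{The second term of~\eqref{update}.} By~\eqref{p2} and~\eqref{pis}, its expected contribution to $u_{s+1}\one\{\calR_{s+1}\}$ given $U$ is at most $C\lambda\min\{A_s,1/A_s\}$. Each $\log A_s$ is uniform on an interval of length $h$. These intervals have disjoint interiors because $h\le\log\lambda$. The sum over $s$ of the expected contributions is therefore at most
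\[
\frac{C\lambda}{h}\int_{-\infty}^{\infty}e^{-|z|}\,\mathrm dz=\frac{2C\lambda}{h}.
\]

\emph{The first term of~\eqref{update}.} We sum $\varphi(v_s)u_s$ over the phases $s\le r-2$ that are run and do not stop the test. These phases are of four kinds.
\begin{itemize}
\item Accurate with $v_s<w$. Here $u_s\le2w$, so by (F3) the total is at most $C$.
\item Inaccurate with $v_s<w$. By~\eqref{inacc} and~\eqref{geom}, the expected total is at most $2^{\nu+1}C_1$.
\item Inaccurate with $v_s\ge w$. Here $\varphi(v_s)\le2t$. By~\eqref{inacc} and~\eqref{geom}, the expected total is at most $2^{\nu+1}C_1e^{-cw}t\le\varepsilon t$.
\item Accurate with $v_s\ge w$. By (F2) and (F3), all later phases up to phase $r-1$ have $u\ge t'$. By (F1), there is thus at most one phase of this kind. It contributes at most $(1+5\varepsilon)t$.
\end{itemize}

Rounding adds at most $1+1/\alpha$ time steps to each phase, and this is at most $\varepsilon m_s$ for $s\le r-1$. Adding the four parts gives
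\[
G\,\bbE[\tau]\le(1+\varepsilon)(1+6\varepsilon)t+C(1+\lambda/h).
\]
Finally, $t\le(1+\varepsilon)(L+\log r)+C$ and $(1+\varepsilon)^2(1+6\varepsilon)\le1+10\varepsilon$. Moreover, $t/L\le Cr$, so $\lambda=eL\Lambda(t/L)^{2/r}\le CL\Lambda$. Dividing by $L$ proves~\eqref{ach}.

\subsection{Converse Proof of Theorem~\ref{thm:order}}\label{sec:con}

\subsubsection{A Family of Instances}
We use two letters of $\calX$. Let $Q_\theta:=\Bern((1+\theta)/2)$ and $g(\theta):=\GJS(Q_\theta,Q_0,\alpha)$. The function $g$ is even, convex and continuous, with $g(0)=0$. Pinsker's inequality and the bound $g(\theta)\le\alpha D(Q_\theta\|Q_0)$ give
\begin{align}
\GJS(Q_\theta,Q_{\theta'},\alpha)\ge\frac{\alpha(\theta-\theta')^2}{2(1+\alpha)},\qquad g(\theta)\le\alpha\theta^2.\label{pinsker}
\end{align}
For $3\le i\le M$, fix $P_i=\Bern(1/(8i))$. For $|\theta|\le1/4$, let $\bbP_\theta$ be the law under which $X_1$ and $Y$ follow $Q_0$ and $X_2$ follows $Q_\theta$. If $\theta\ne0$, this is an instance with true hypothesis $\rmH_1$ and separation $g(\theta)$. The law $\bbP_0$ is not an instance, but any test can be run under it.

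By~\eqref{standing} and~\eqref{pinsker}, for each $x\in[1,K]$ there is $\theta_x\in(0,1/4]$ with $g(\theta_x)=\Delta/x$. Define
\[
\bar\bbP_x:=\tfrac12(\bbP_{\theta_x}+\bbP_{-\theta_x}),\qquad T_x:=\frac{Lx}{\Delta},\qquad b:=\frac{2(1+\alpha)^2}{\alpha},\qquad\delta_\beta:=\sqrt2\,\beta^{9/20}.
\]
Note that $b\ge8$ and $\delta_\beta\le0.18$. A test with ratio $\rho$ satisfies $\bar\bbE_x[\tau]\le\rho T_x$.

\begin{lemma}
For any $n\ge0$, any $\calF_n$-measurable $Z\ge0$ and any $\calA\in\calF_n$,
\begin{align}
\bbE_0[Z]&\le e^{bn\Delta/x}\,\bar\bbE_x[Z],\label{com1}\\
\bar\bbP_x(\calA)^2&\le e^{bn\Delta/x}\,\bbP_0(\calA).\label{com2}
\end{align}
\end{lemma}
\begin{proof}
We may assume that $n$ is a positive integer. Let $N=\lceil\alpha n\rceil\le(1+\alpha)n$ and $\theta=\theta_x$. By~\eqref{pinsker}, $N\theta^2\le bn\Delta/x$. On $\calF_n$, the density of $\bbP_{\pm\theta}$ with respect to $\bbP_0$ is $(1\pm\theta)^k(1\mp\theta)^{N-k}$, where $k$ is the number of ones in $X_2^N$. The average of the two densities is at least their geometric mean $(1-\theta^2)^{N/2}\ge e^{-N\theta^2}$, which proves~\eqref{com1}. Each density has second moment $(1+\theta^2)^N\le e^{N\theta^2}$ under $\bbP_0$, so the Cauchy-Schwarz inequality proves~\eqref{com2}.
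\end{proof}

The next lemma says that a reliable test that has seen much fewer than $T_x$ samples can rarely commit to a total length much smaller than $T_K$.

\begin{lemma}\label{lem:long}
For a reliable sequential test, let $\calS:=\{\tau\le T_K/(20b)\}$. Then $\bbP_0(\calS)\le2\beta^{19/20}$. Furthermore, if $x\in[1,K]$, $\calA\subseteq\calS$ and $\calA\in\calF_{T_x/(20b)}$, then $\bar\bbP_x(\calA)\le\delta_\beta$.
\end{lemma}
\begin{proof}
Apply~\eqref{com1} with $x=K$ and $n=T_K/(20b)$. It shows that the event that $\calS$ occurs and the decision is not $\rmH_1$ has $\bbP_0$-probability at most $e^{L/20}\beta$. Exchanging the laws of $X_1$ and $X_2$ leaves $\bbP_0$ unchanged and turns $\bbP_\theta$ into an instance of $\rmH_2$ with the same separation. The same bound therefore holds with $\rmH_2$ in place of $\rmH_1$. Adding the two bounds proves the first claim. The second follows from~\eqref{com2}, which gives $\bar\bbP_x(\calA)^2\le e^{L/20}\cdot2\beta^{19/20}=\delta_\beta^2$.
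\end{proof}

If one test were reliable for every $K$, the lemma would give $\bbP_0\{\tau<\infty\}<1$. This is impossible for an $r$-phase test, as claimed in Section II-B.

\subsubsection{Bounds for All Sequential Tests}
Fix a reliable test with finite ratio $\rho$. Lemma~\ref{lem:long} gives
\begin{align}
\bar\bbP_x\{\tau>T_x/(20b)\}\ge4/5,\qquad x\in[1,K].\label{notshort}
\end{align}
In particular, $\rho\ge1/(25b)$.

Next we use an argument of the type in~\cite{farrell,chen}. Let $q:=80b\rho>1$, and let $x$ range over the powers $1,q,q^2,\ldots$ that do not exceed $K$. There are at least $\log K/\log q$ of them. The events $\{T_x/(20b)<\tau\le4\rho T_x\}$ are disjoint. By~\eqref{notshort} and Markov's inequality, each has $\bar\bbP_x$-probability at least $1/2$. By~\eqref{com2}, each has $\bbP_0$-probability at least $e^{-4b\rho L}/4$. Hence $\log K\le4e^{4b\rho L}\log q\le80e^{8b\rho L}$, and
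\[
\log\log(eK)\le8b\rho L+\log81\le33b\rho L.
\]
This proves the lower bound on $\rho_\infty$, which also holds for $\rho_r$.

\begin{proof}[Proof of Proposition~\ref{prop:grid}]
By~\eqref{notshort}, for each $x\in[1,K]$ there is a smallest decision time $n(x)$ exceeding $T_x/(20b)$, and $\bar\bbE_x[\tau]\ge\frac45n(x)$. Among the $r+1$ points $x_i=K^{i/r}$, $0\le i\le r$, there are indices $i<i'$ with $n(x_i)=n(x_{i'})$. Thus $\rho\ge\frac45T_{x_{i'}}/(20bT_{x_i})\ge K^{1/r}/(25b)$.
\end{proof}

\subsubsection{The Cost of Having Only $r$ Phases}
We bound the part of the ratio that comes from overshooting the benchmark,
\[
\sigma:=\sup_{x\in[1,K]}\bar\bbE_x\Big[\frac{\tau}{T_x}\one\{\tau\ge2T_x\}\Big]\le\rho(\Phi).
\]
The free parameter $\omega$ in the next lemma is needed for Theorem~\ref{thm:first}.

\begin{lemma}\label{lem:main}
Let $0<\omega\le bL$ satisfy $e^\omega\delta_\beta\le1/3$, and put
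\[
\Gamma:=\frac{bL}{\omega},\qquad\Lambda_\omega:=\Big(\frac{K}{400b^2\,\Gamma^{r-2}}\Big)^{1/r}.
\]
If $\Lambda_\omega\ge8$, then every reliable $r$-phase test satisfies $e^\omega\sigma\ge\Lambda_\omega/(16h)$.
\end{lemma}
\begin{proof}
We turn the constraints at all values of $x$ into constraints on the phase lengths under the single law $\bbP_0$. Rescale time by $y_s:=b\Delta n_s/\omega$, so that $n_s/T_x=y_s/(\Gamma x)$. Note that $y_s\le x$ if and only if $n_s\le\omega x/(b\Delta)$. At that time the factor in~\eqref{com1} equals $e^\omega$.

\emph{Step 1: a phase cannot jump too far.} For $x\in[1,K]$, let $s$ be the first index with $y_s>x$, and define
\[
Z(x):=\frac{y_s}{\Gamma x}\,\one\{y_s\ge2\Gamma x\}.
\]
Set $Z(x):=0$ if there is no such index. The value $y_s$ is chosen at rescaled time $y_{s-1}\le x$, so $Z(x)$ is $\calF_{\omega x/(b\Delta)}$-measurable. Also $Z(x)\le(\tau/T_x)\one\{\tau\ge2T_x\}$. By~\eqref{com1},
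\begin{align}
\bbE_0[Z(x)]\le e^\omega\sigma,\qquad x\in[1,K].\label{jump}
\end{align}

\emph{Step 2: the first $r-1$ phases must get far.} Let
\[
\mu:=\Gamma\Lambda_\omega,\qquad x^*:=\frac{K}{20b\Lambda_\omega}=20b\,\Gamma^{r-2}\Lambda_\omega^{r-1},\qquad\calA:=\{y_{r-2}\le x^*,\ y_{r-1}\le\mu^{r-1}\}.
\]
Then $1\le\mu^{r-2}\le x^*\le K/2$. The second condition in $\calA$ says that $n_{r-1}\le T_{x^*}/(20b)$. Since $\tau$ is chosen at time $n_{r-1}$, we have $\calA\cap\calS\in\calF_{T_{x^*}/(20b)}$, and Lemma~\ref{lem:long} gives $\bar\bbP_{x^*}(\calA\cap\calS)\le\delta_\beta$. Outside $\calS$, we have $\tau>T_K/(20b)=\Lambda_\omega T_{x^*}$, so $\bar\bbP_{x^*}(\calS^{\mathrm c})\le\sigma/\Lambda_\omega$. Since $n_{r-1}$ is chosen at time $n_{r-2}$, we also have $\calA\in\calF_{\omega x^*/(b\Delta)}$. By~\eqref{com1},
\begin{align}
\bbP_0(\calA)\le\frac13+\frac{e^\omega\sigma}{\Lambda_\omega}.\label{far}
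\end{align}

\emph{Step 3: summing over a grid.} Outside $\calA$, some $s\in[r-1]$ has $y_s>\mu^s$. For the least such $s$, we have $y_{s-1}\le\mu^{s-1}$, and hence $Z(\mu^{s-1})\ge\Lambda_\omega$. By~\eqref{jump} and Markov's inequality, $\bbP_0(\calA^{\mathrm c})\le(r-1)e^\omega\sigma/\Lambda_\omega$. Adding~\eqref{far} gives
\begin{align}
e^\omega\sigma\ge\frac{2\Lambda_\omega}{3r}.\label{grid}
\end{align}

\emph{Step 4: integrating over all scales.} If $e^\omega\sigma\ge\Lambda_\omega/6$, we are done because $h\ge1$. Otherwise, $\bbP_0(\calA^{\mathrm c})\ge1/2$ by~\eqref{far}. Fix an outcome in $\calA^{\mathrm c}$, and let $\bar y_s:=\max\{1,y_s\}$ and $q_s:=\bar y_s/(\Gamma\bar y_{s-1})$. Let $p$ be the first index in $[r-2]$ with $y_p>x^*$, or $p=r-1$ if there is none. In both cases $\bar y_{p-1}\le x^*$ and, since $\Gamma\ge1$,
\[
q_1q_2\cdots q_p=\bar y_p/\Gamma^p\ge\Lambda_\omega^{r-1}.
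\]
Because $\Lambda_\omega\ge e$, we have $\Lambda_\omega^z\ge z\Lambda_\omega$ for $z\ge1$. The AM-GM inequality then gives
\[
\sum_{s\le p}q_s\ge p\,\Lambda_\omega^{(r-1)/p}\ge(r-1)\Lambda_\omega.
\]
Suppose that $s\le p$ and $q_s\ge4$. The interval $[\bar y_{s-1},2\bar y_{s-1}]$ lies in $[1,K]\cap[y_{s-1},y_s)$, and on it $Z(x)=q_s\bar y_{s-1}/x$. The integral of $Z(x)/x$ over this interval is $q_s/2$. These intervals are disjoint, so
\[
\int_1^K\frac{Z(x)}{x}\,\mathrm dx\ge\sum_{s\le p}\Big(\frac{q_s}{2}-2\Big)\ge(r-1)\Big(\frac{\Lambda_\omega}{2}-2\Big)\ge\frac{r\Lambda_\omega}{8}.
\]
Taking expectations under $\bbP_0$ and using~\eqref{jump}, we get $e^\omega\sigma\log K\ge r\Lambda_\omega/16$. Together with~\eqref{grid}, this proves the lemma.
\end{proof}

To finish the proof of Theorem~\ref{thm:order}, take $\omega=1/2$. Then $e^\omega\delta_\beta\le1/3$ and $\Lambda_\omega\ge\Lambda/(20b)$. If $\Lambda\ge160b$, Lemma~\ref{lem:main} gives $\rho_r\ge\Lambda/(320\sqrt e\,bh)$. Otherwise, $\Lambda/h\le160b\le4000b^2\rho_r$ because $\rho_r\ge1/(25b)$.

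\subsection{Converse Proof of Theorem~\ref{thm:first}}
We show that the overshoot in Lemma~\ref{lem:main} comes on top of the $T_x$ samples that every test needs. Let $K_0:=2(1+\alpha)^3/\alpha^2$. We first claim that for each fixed $\eta\in(0,1)$,
\begin{align}
\bar\bbP_x\{\tau\le(1-\eta)T_x\}\to0\quad\text{as }\beta\to0,\label{strong}
\end{align}
uniformly over $K\ge K_0$, $\Delta$, $x\in[1,K/K_0]$ and reliable sequential tests.

Let $\theta=\pm\theta_x$ and $\theta':=\alpha\theta/(1+\alpha)$. Let $\bbP'$ be the law under which $X_1$ follows $Q_0$, both $X_2$ and $Y$ follow $Q_{\theta'}$, and the other classes are unchanged. This is an instance of $\rmH_2$. By~\eqref{pinsker}, its separation is at least
\[
\frac{\alpha\theta'^2}{2(1+\alpha)}\ge\frac{g(\theta)}{K_0}\ge\frac\Delta K,
\]
so the test errs with probability at most $\beta$ under $\bbP'$.

Let $n:=\lfloor(1-\eta)T_x\rfloor$, and let $\ell$ be the log-likelihood ratio of $\bbP_\theta$ to $\bbP'$ on $\calF_n$. Since $Q_{\theta'}$ attains the minimum in~\eqref{gjs},
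\[
\bbE_\theta[\ell]=\lceil\alpha n\rceil D(Q_\theta\|Q_{\theta'})+nD(Q_0\|Q_{\theta'})\le ng(\theta)+1\le(1-\eta)L+1.
\]
Moreover, $\ell$ is a sum of $n+\lceil\alpha n\rceil$ independent terms of size $O(|\theta|)$. By~\eqref{pinsker}, its variance is $O(L)$, with a constant that depends only on $\alpha$. Splitting according to whether the decision is $\rmH_1$, and changing measure if it is, we obtain
\[
\bbP_\theta\{\tau\le n\}\le\beta+\beta e^{(1-\eta/2)L}+\bbP_\theta\{\ell>(1-\eta/2)L\}.
\]
Chebyshev's inequality now proves~\eqref{strong}.

Suppose that $\Lambda/h$ is bounded away from zero. A test that is reliable for $K$ is also reliable for any smaller range, so we apply Lemma~\ref{lem:main} with $K':=K/K_0$ in place of $K$. Denote the corresponding quantities by $\Lambda_\omega'$, $h'$ and $\sigma'$. For $\omega\ge1$ and $r\ge3$,
\[
\Lambda_\omega'=\frac{\Lambda\,\omega^{1-2/r}}{b\,(400K_0)^{1/r}}\ge\frac{\Lambda\,\omega^{1/3}}{b\,(400K_0)^{1/3}}.
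\]
We can therefore fix a constant $\omega\ge1$ such that $\Lambda_\omega'\ge8h$ along the whole sequence. For small $\beta$, we have $\omega\le bL$ and $e^\omega\delta_\beta\le1/3$. Then $K'>1$ and $h'\le h$, and the lemma gives $\sigma'\ge e^{-\omega}/2$.

On every sample path,
\[
\frac{\tau}{T_x}\ge(1-\eta)\one\{\tau>(1-\eta)T_x\}+\frac{\tau}{2T_x}\one\{\tau\ge2T_x\}.
\]
Take expectations under $\bar\bbP_x$ and then the supremum over $x\in[1,K']$. By~\eqref{strong}, $\rho_r\ge1-\eta-o(1)+e^{-\omega}/4$. Choosing $\eta=e^{-\omega}/8$ proves the second part of Theorem~\ref{thm:first}.

Finally, for fixed $r$ we have $1\le h\le r$. Thus $\Lambda/h\to0$ is equivalent to $K=o(L^{r-2})$, which implies $\log\log(eK)=o(L)$. If the condition fails, the second part applies along a subsequence. This proves the last statement of the theorem.

\section{Conclusion}
For $M$-ary classification over a finite alphabet, we determined up to constant factors the worst-case sample cost of using at most $r$ phases when the separation varies over a $K$-fold range, under the mild restrictions~\eqref{standing}. Two phases cost a factor of order $\sqrt K$. Each further phase of data-dependent length offsets a factor $\log(1/\beta)$ of the range, and for fixed $r\ge3$ the loss vanishes exactly when $K=o((\log(1/\beta))^{r-2})$.

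Three questions remain open. The first is the exact leading constant of $\rho_r$ when it is large. The second is the dependence on $M$ and $|\calX|$, which we treated as constants. The third is the tradeoff when the test may stop sampling the training sequences of classes that it has already excluded.

\end{document}
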